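# Optimal connectivity for message passing: How closed walks determine the maximisers of higher-order homophily

Claude

*Autonomous unpublished manuscript*

## Abstract

Rubin, Loomba and Jones showed that the stochastic block models with the greatest higher-order homophily split into single-class clusters and bipartite pairs of classes. This note gives a short proof of their optimal connectivity theorem. One classical sum-of-squares identity shows that a block matrix is optimal exactly when every walk of a prescribed length between classes is closed. Varying the last step of such a walk shows that each class has only one neighbour. The proof uses neither diagonalisation nor Perron–Frobenius theory, and it treats odd and even orders together. It also weakens the full-rank hypothesis as far as possible and finds maximisers that the original formula omits. Applied to nodes instead of classes, the same argument identifies the optimal finite graphs exactly.

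## Main

A message passing neural network (MPNN) pools features along walks in a graph. Its ability to classify nodes therefore depends on how often walks join nodes of the same class. Rossi et al. [2] measure this tendency by weighted homophily. Rubin, Loomba and Jones [1] express the signal-to-noise ratio (SNR) of an MPNN through its input sensitivities, and bound the signal sensitivity by higher-order homophily. Their analysis culminates in the *optimal SBM connectivity* theorem [1, Theorem 3], which determines the best stochastic block models (SBMs) and underlies their rewiring algorithm, BRIDGE. That theorem is the subject of this note.

The proof in [1], the only earlier one I know of, is spectral. It uses two diagonalisations to show that a power of the normalised block matrix is the identity. It then treats odd powers through eigenvalues and even powers through entrywise expansions. Finally, it invokes the Perron–Frobenius theorem to recover the block matrix. The conclusion, however, concerns only which classes are connected. This suggests a question:

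*Can the optimal structures be read directly from the walks between classes?*

This note shows that they can, with three contributions.

1. **An elementary proof.** The bound and all its equality cases follow from expanding a square and extending a walk by one step.
2. **All maximisers, under the weakest hypothesis.** Full rank is replaced by a condition on pairs of rows, and the formula of [1] is completed to the full set of optimal block matrices.
3. **Optimal finite graphs.** The same two steps solve the problem for individual graphs, without a random graph approximation.

The ingredients have precedents. The identity is the Dirichlet form of a normalised Laplacian [3; 4, Proposition 3]. In graph learning, Cai and Wang [5] apply Dirichlet energy to embeddings, and Lei et al. [6] apply it to labels. The walk argument is a combinatorial version of the alternating index sequence that [1] uses for even powers. It is also related to the classical description of non-negative matrices with non-negative inverses (see [7]). The saving comes from applying the Dirichlet form to the *power* of the block matrix, so that optimality is a statement about walks from the outset. No cited result is assumed in the proofs.

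| Step | Rubin et al. [1] | This note |
|---|---|---|
| Upper bound | Eigenvalue bound and a diagonalisation | Expand a square |
| Equality | Second diagonalisation | Read off from the same sum |
| Structure | Separate odd and even arguments | Vary the last step of a walk |
| Block matrix | Perron–Frobenius and a choice of eigenvector | Name its non-zero entries |

**Table 1: The steps of the two proofs.**

### Problem setup

**Homophily.** Consider a graph on $n$ nodes with labels $y_i\in[k]$, and let $\mathbf Y$ be the $n\times k$ matrix with $Y_{iu}=\delta_{y_iu}$. The weighted homophily of an $n\times n$ matrix $\mathbf Q$ is

$$h(\mathbf Q):=\frac1n\sum_{i,j}Q_{ij}\delta_{y_iy_j}=\frac1n\operatorname{Tr}(\mathbf Y^T\mathbf Q\mathbf Y).$$

The $\ell$-order homophily is $h(\hat{\mathbf A}_{\rm sym}^\ell)$, where $[\hat{\mathbf A}_{\rm sym}]_{ij}=A_{ij}/\sqrt{\deg(i)\deg(j)}$ and $\mathbf A$ is the adjacency matrix.

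**Block models.** Fix positive class proportions $\pi_1,\dots,\pi_k$ summing to one. A *block matrix* is a symmetric matrix $\mathbf B\in\mathbb R_{\ge0}^{k\times k}$ with no zero row. Both conditions are implicit in [1], whose block models are undirected and whose normalisation divides by the degrees. The class degrees are $d_u:=\sum_vB_{uv}\pi_v$, and the mean degree is $\langle d\rangle:=\sum_u\pi_ud_u$. With $\mathbf\Pi:=\operatorname{diag}(\pi_u)$ and $\mathbf D:=\operatorname{diag}(d_u)$, set

$$\hat{\mathbf B}:=\mathbf D^{-1/2}\mathbf\Pi^{1/2}\mathbf B\,\mathbf\Pi^{1/2}\mathbf D^{-1/2}.$$

The objective of [1] is $\operatorname{Tr}(\hat{\mathbf C}^T\hat{\mathbf B}^\ell\hat{\mathbf C})$. It represents block-level homophily when $\hat{\mathbf C}=\mathbf\Pi^{-1/2}\mathbf C$, where $C_{uv}$ is the fraction of nodes that lie in block $u$ and have true label $v$.

**Walks between classes.** Classes $u$ and $v$, possibly equal, are *neighbours* if $B_{uv}>0$. Every class has a neighbour. An *$\ell$-walk* is a sequence $u_0,\dots,u_\ell$ in which consecutive classes are neighbours, and it is *closed* if $u_0=u_\ell$. The entry $[\hat{\mathbf B}^\ell]_{uv}$ is positive exactly when an $\ell$-walk runs from $u$ to $v$.

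## Results

### Optimal block models give each class exactly one neighbour

**Theorem 1 (Optimal SBM connectivity).** *Let $\ell\ge1$. Let $\hat{\mathbf C}$ be a real matrix with $k$ rows, none of which is a positive multiple of another. In particular, $\hat{\mathbf C}$ may be any full-rank $k\times k$ matrix. Then*

$$\max_{\mathbf B}\ \operatorname{Tr}(\hat{\mathbf C}^T\hat{\mathbf B}^\ell\hat{\mathbf C})=\operatorname{Tr}(\hat{\mathbf C}^T\hat{\mathbf C}). \tag{1}$$

*The maximisers with mean degree $\langle d\rangle>0$ are exactly the matrices*

$$\mathbf B=\langle d\rangle\,\mathbf\Pi^{-1}\operatorname{diag}(\mathbf w)\,\mathbf P\,\mathbf\Pi^{-1}, \tag{2}$$

*where $\mathbf P$ is a symmetric permutation matrix, equal to $\mathbf I$ if $\ell$ is odd, and $\mathbf w$ is a positive probability vector with $\mathbf P\mathbf w=\mathbf w$. Each such matrix has $\hat{\mathbf B}=\mathbf P$.*

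Fixed points of the permutation are single-class clusters, and transpositions are bipartite pairs of classes. The weight $w_u$ is the share of the total degree held by class $u$. Taking $w_u=1/k$ gives the formula of [1]:

$$\mathbf B=\frac{\langle d\rangle}{k}\,\mathbf\Pi^{-1}\mathbf P\,\mathbf\Pi^{-1}. \tag{3}$$

**A correction to the original statement.** In [1], Eq. (3) is presented as the general maximiser. It does produce every optimal *normalised* matrix $\hat{\mathbf B}$, but it does not produce every optimal $\mathbf B$. For example, let $\pi_1=\pi_2=\frac12$ and $\mathbf B=\operatorname{diag}(2,6)$. Then $\hat{\mathbf B}=\mathbf I$, so $\mathbf B$ is optimal. Its mean degree is $2$, for which Eq. (3) gives only the matrices $4\mathbf P$. By Theorem 1, Eq. (3) lists precisely the maximisers in which all classes hold equal shares of the degree.

### The same argument identifies the optimal finite graphs

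In [1], the block-level optimum is transferred to graphs through an approximation for large sparse ensembles. The argument used here also applies to a graph directly. Call the pair $(y_i,\deg(i))$ the *type* of node $i$.

**Theorem 2 (Optimal graph connectivity).** *For every $\ell\ge1$, an undirected graph without isolated nodes satisfies $h(\hat{\mathbf A}_{\rm sym}^\ell)\le1$. Equality holds if and only if each connected component satisfies one of the following:*

1. *all its nodes have the same type;*
2. *$\ell$ is even, and the component is bipartite with a single type on each side.*

The bound is attained whenever each class has at least two nodes, by placing a clique on each class.

## Discussion

The shortfall from optimal homophily is a sum of non-negative penalties, one for each pair of classes joined by an $\ell$-walk. Only closed walks escape a penalty. This explains why the optimal pattern is independent of the class proportions and of the particular matrix $\hat{\mathbf C}$. It also explains why only the parity of $\ell$ matters.

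The weaker hypothesis has a concrete meaning for rewiring with predicted labels. For $\hat{\mathbf C}=\mathbf\Pi^{-1/2}\mathbf C$, it says that no two blocks have the same distribution of true labels. The confusion matrix may be singular, and there may be more blocks than true classes.

**Limitations and future work.** Like the theorem it reproves, Theorem 1 concerns the block-level objective. The underreaching and oversquashing estimates of [1], which relate that objective to sampled graphs, are neither used nor reproved here. Theorem 2 imposes no constraint on the graph. Under a prescribed degree sequence the value $1$ may be unattainable, and finding the optimum is then a separate problem.

## Methods

### Writing the shortfall as a sum of squares

The only tool is the Dirichlet form identity [3, 4], in the following form.

**Lemma 1.** *Let $\mathbf Q$ be a symmetric matrix, and let $\mathbf s$ be a positive vector with $\mathbf Q\mathbf s=\mathbf s$. For any real matrix $\mathbf F$ with rows $\mathbf f_u$ indexed like those of $\mathbf Q$,*

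$$\operatorname{Tr}(\mathbf F^T\mathbf F)-\operatorname{Tr}(\mathbf F^T\mathbf Q\mathbf F)=\frac12\sum_{u,v}Q_{uv}s_us_v\left\|\frac{\mathbf f_u}{s_u}-\frac{\mathbf f_v}{s_v}\right\|^2. \tag{4}$$

*Proof.* Expand the square. By symmetry, the right side equals

$$\sum_u\frac{[\mathbf Q\mathbf s]_u}{s_u}\|\mathbf f_u\|^2-\sum_{u,v}Q_{uv}\,\mathbf f_u\cdot\mathbf f_v.$$

Since $\mathbf Q\mathbf s=\mathbf s$, this is the left side. ∎

## Appendix A: Extended theorems

Theorems 1 and 2 do not depend on this appendix.

### Necessity of the row condition

**Proposition 1.** *If one row of $\hat{\mathbf C}$ is a positive multiple of another, then for every $\ell\ge1$ there is a maximiser whose normalisation $\hat{\mathbf B}$ is not a permutation matrix.*

**Interpretation.** Blocks with the same label distribution can be mixed at no cost. The hypothesis of Theorem 1 therefore cannot be weakened.

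### From the signal-to-noise ratio to homophily

The next two results of [1] explain why homophily is the quantity to maximise. They are included to make the whole route from the SNR to the optimal graphs self-contained. Their proofs condense the arguments of [1], and the Jacobian recursion goes back to Topping et al. [8].

Consider an MPNN with differentiable update and message functions,

$$\mathbf H_i^{(t+1)}=U_t\Big(\mathbf H_i^{(t)},\ \sum_j\hat A_{ij}M_t\big(\mathbf H_i^{(t)},\mathbf H_j^{(t)}\big)\Big),\qquad \mathbf H_j^{(0)}=\mathbf X_j=\boldsymbol\mu_{y_j}+\boldsymbol\gamma+\boldsymbol\epsilon_j.$$

The three families $(\boldsymbol\mu_u)$, $\boldsymbol\gamma$ and $(\boldsymbol\epsilon_j)$ are independent, and distinct vectors within a family are uncorrelated. Their members have covariances $\mathbf\Sigma$, $\mathbf\Phi$ and $\mathbf\Psi$ respectively.

Fix an output coordinate $H_{ip}^{(\ell)}$, and let $\mathbf g_j$ be its gradient with respect to $\mathbf X_j$ at $\mathbf X=\mathbf 0$. Put $\mathbf a_u:=\sum_{j:y_j=u}\mathbf g_j$ and $\mathbf b:=\sum_j\mathbf g_j$. The signal, global and noise sensitivities of [1] are the entries of

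$$\mathbf S_i:=\sum_u\mathbf a_u\mathbf a_u^T,\qquad \mathbf T_i:=\mathbf b\mathbf b^T,\qquad \mathbf N_i:=\sum_j\mathbf g_j\mathbf g_j^T.$$

**Proposition 2 (SNR and sensitivity [1]).** *Let $L$ be the first-order Taylor polynomial of $H_{ip}^{(\ell)}$ at $\mathbf X=\mathbf 0$. Whenever the denominator is non-zero,*

$$\operatorname{SNR}(L):=\frac{\operatorname{Var}(\mathbb E[L\mid\boldsymbol\mu])}{\mathbb E[\operatorname{Var}(L\mid\boldsymbol\mu)]}=\frac{\operatorname{Tr}(\mathbf\Sigma\mathbf S_i)}{\operatorname{Tr}(\mathbf\Phi\mathbf T_i)+\operatorname{Tr}(\mathbf\Psi\mathbf N_i)}.$$

**Proposition 3 (Sensitivity and homophily [1]).** *Suppose that $\hat{\mathbf A}$ is entrywise non-negative. Suppose also that, in operator norm, $\|\nabla_1U_t\|\le\alpha_1$, $\|\nabla_2U_t\|\le\alpha_2$ and $\|\nabla_1M_t\|,\|\nabla_2M_t\|\le\beta$ for all $t$. Let $\mathbf R:=\hat{\mathbf A}$ if every $\nabla_1M_t$ vanishes, and $\mathbf R:=\hat{\mathbf A}+\operatorname{diag}(\hat{\mathbf A}\mathbf 1)$ otherwise. With $\mathbf K:=\alpha_1\mathbf I+\alpha_2\beta\mathbf R$,*

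$$\big|[\mathbf S_i]_{qr}\big|\le\sum_{j,m}[\mathbf K^\ell]_{ij}[\mathbf K^\ell]_{im}\,\delta_{y_jy_m}. \tag{5}$$

*The same bound holds for $\mathbf T_i$ and $\mathbf N_i$, with $\delta_{y_jy_m}$ replaced by $1$ and $\delta_{jm}$ respectively. If $\hat{\mathbf A}$ is symmetric, then*

$$\frac1n\sum_i\big|[\mathbf S_i]_{qr}\big|\le h(\mathbf K^{2\ell})=\sum_{t=0}^{2\ell}\binom{2\ell}{t}\alpha_1^{2\ell-t}(\alpha_2\beta)^t\,h(\mathbf R^t). \tag{6}$$

**Interpretation.** For a standard graph convolution, $\alpha_1=0$ and $\mathbf R=\hat{\mathbf A}_{\rm sym}$. Only the homophily of order $2\ell$ then remains in Eq. (6), so the even cases of Theorems 1 and 2 are the relevant ones.

## Appendix B: Proofs

### Proof of Theorem 1

**Optimality means that every $\ell$-walk is closed.** Put $s_u:=\sqrt{\pi_ud_u}$. Then $\hat B_{uv}=\pi_uB_{uv}\pi_v/(s_us_v)$, so $[\hat{\mathbf B}\mathbf s]_u=\pi_ud_u/s_u=s_u$. Hence Eq. (4) applies with $\mathbf Q=\hat{\mathbf B}^\ell$ and $\mathbf F=\hat{\mathbf C}$. Every term on its right side is non-negative, so the objective is at most $\operatorname{Tr}(\hat{\mathbf C}^T\hat{\mathbf C})$. By hypothesis, the rescaled rows $\mathbf f_u/s_u$ are pairwise distinct. Equality therefore holds exactly when $\hat{\mathbf B}^\ell$ is diagonal, that is, when every $\ell$-walk is closed.

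**Closed walks force unique neighbours.** Suppose that every $\ell$-walk is closed. Given a class $u$, fix an $(\ell-1)$-walk ending at $u$, for instance by going back and forth between $u$ and a neighbour. Appending *any* neighbour of $u$ gives an $\ell$-walk, so that neighbour must be the starting point of the fixed walk. Thus $u$ has exactly one neighbour $\sigma(u)$, and symmetry gives $\sigma^2=\mathrm{id}$.

Whenever neighbours are unique, the only $\ell$-walk from $u$ ends at $\sigma^\ell(u)$. Consequently, equality holds exactly when $\mathbf B$ has the zero pattern of a symmetric permutation matrix $\mathbf P$ with $\mathbf P^\ell=\mathbf I$. The last condition is automatic for even $\ell$ and means $\mathbf P=\mathbf I$ for odd $\ell$. Positive diagonal matrices qualify, which proves Eq. (1).

**Naming the entries.** Any matrix with the zero pattern of $\mathbf P$ takes the form (2) on setting $w_u:=\pi_uB_{u\sigma(u)}\pi_{\sigma(u)}/\langle d\rangle$. Positivity of its non-zero entries, symmetry, and mean degree $\langle d\rangle$ are equivalent to $\mathbf w>0$, $\mathbf P\mathbf w=\mathbf w$ and $\sum_uw_u=1$ respectively. Finally, $s_u^2=\langle d\rangle w_u$, so $\hat B_{u\sigma(u)}=w_u/\sqrt{w_uw_{\sigma(u)}}=1$ and $\hat{\mathbf B}=\mathbf P$. ∎

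### Proof of Theorem 2

The vector with entries $s_i:=\sqrt{\deg(i)}$ is fixed by $\hat{\mathbf A}_{\rm sym}$. Apply Eq. (4) with $\mathbf Q=\hat{\mathbf A}_{\rm sym}^\ell$ and $\mathbf F=\mathbf Y$. The left side is $n(1-h(\hat{\mathbf A}_{\rm sym}^\ell))$, which proves the bound. Two rescaled rows agree exactly when their nodes have the same type. Equality therefore holds exactly when the ends of every $\ell$-walk in the graph have the same type. Both kinds of component in the statement have this property.

Conversely, assume the property. As before, fix an $(\ell-1)$-walk ending at a given node. Every neighbour of that node has the type of the walk's starting point. Hence nodes two steps apart on any walk have the same type.

Now fix an edge $ij$, with end types $a$ and $b$. Every edge of its component lies on a walk beginning $i,j$, and so also has end types $a$ and $b$. If $a=b$, the component has a single type. If $a\ne b$, it is bipartite with one type on each side. In that case $\ell$ must be even, because odd walks change type. ∎

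### Proof of Proposition 1

Relabel the classes so that the rows of $\hat{\mathbf C}$ satisfy $\mathbf f_1=t\mathbf f_2$ with $t>0$. Define $\mathbf B$ by

$$\mathbf\Pi\mathbf B\mathbf\Pi=\begin{pmatrix}t^4&t^2\\t^2&1\end{pmatrix}\oplus\mathbf I_{k-2}.$$

The row sums of this matrix are the numbers $s_u^2=\pi_ud_u$. Thus $s_1=ts_2$ and $\mathbf f_1/s_1=\mathbf f_2/s_2$. No other pair of distinct classes is joined by a walk, so the right side of Eq. (4) vanishes for $\mathbf Q=\hat{\mathbf B}^\ell$. That side is non-negative for every block matrix, so $\mathbf B$ is optimal. However, the first row of $\hat{\mathbf B}$ has two non-zero entries. ∎

### Proof of Proposition 2

Up to an additive constant,

$$L=\sum_u\mathbf a_u^T\boldsymbol\mu_u+\Big(\mathbf b^T\boldsymbol\gamma+\sum_j\mathbf g_j^T\boldsymbol\epsilon_j\Big).$$

The bracket is independent of $\boldsymbol\mu$. The numerator of the SNR is therefore the variance of the first sum, and the denominator is the variance of the bracket. All summands are uncorrelated, so these variances are $\sum_u\mathbf a_u^T\mathbf\Sigma\mathbf a_u$ and $\mathbf b^T\mathbf\Phi\mathbf b+\sum_j\mathbf g_j^T\mathbf\Psi\mathbf g_j$. These are the stated traces. ∎

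### Proof of Proposition 3

Let $J_{ij}^{(t)}:=\|\partial\mathbf H_i^{(t)}/\partial\mathbf X_j\|$, so that $\mathbf J^{(0)}=\mathbf I$. The chain rule gives

$$J_{ij}^{(t+1)}\le\alpha_1J_{ij}^{(t)}+\alpha_2\beta\sum_m\hat A_{im}\big(J_{ij}^{(t)}+J_{mj}^{(t)}\big),$$

where the first term in the bracket is absent if $\nabla_1M_t=0$. Thus $\mathbf J^{(t+1)}\le\mathbf K\mathbf J^{(t)}$ entrywise, and by induction $\|\mathbf g_j\|\le[\mathbf K^\ell]_{ij}$.

Substituting this into $\mathbf S_i=\sum_{j,m}\delta_{y_jy_m}\mathbf g_j\mathbf g_m^T$ proves Eq. (5). The bounds for $\mathbf T_i$ and $\mathbf N_i$ follow in the same way. If $\hat{\mathbf A}$ is symmetric, then $\sum_i[\mathbf K^\ell]_{ij}[\mathbf K^\ell]_{im}=[\mathbf K^{2\ell}]_{jm}$. Averaging Eq. (5) over $i$ and expanding $\mathbf K^{2\ell}$ by the binomial theorem gives Eq. (6). ∎
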